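# On the exactness of fixed SDP-SOCP models for acoustic source localization under correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex relaxation is a standard way to locate a source from time differences of arrival (TDOA), and a relaxation that is not tight is usually strengthened by adding variables and constraints. We determine when this process can end. We consider maximum likelihood localization under Gaussian noise, and all semi-definite and second order cone relaxations, of any size, whose constraints depend only on the array. In every dimension $d\ge2$ and for every array, such a relaxation can be tight for all measurements and all noise covariances if and only if there are at most three microphones. For almost every array of at least $2d+2$ microphones and each relaxation, the probability of tightness at almost every source position tends to zero along suitable covariances that tend to zero. These covariances are strongly anisotropic. We give a condition on the covariance under which one relaxation is tight with probability tending to one at almost every source, and show that it is sharp for almost every spatial array of at least ten microphones. Finally, almost every planar or spatial array of at least 21 microphones has an open set of covariances for which even a relaxation designed for the given covariance cannot be tight for all measurements.

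## I. Introduction

Locating a source from TDOA measurements is a basic task in acoustics, sonar and radio positioning. Under Gaussian errors the maximum likelihood (ML) estimate solves a nonconvex weighted least squares problem. A squared surrogate of this problem can be solved globally [1]. The ML problem itself is often relaxed to a semi-definite program (SDP) or a second order cone program (SOCP); see [2]–[4] for such models.

Gao, Yiu, Nordholm and Ye [5] observed that several relaxations miss the source even when the TDOAs are exact. They combined SDP and SOCP constraints and studied the localizable region of the mixed model for three microphones. This region extends beyond the convex hull of the array, which limits the SOCP relaxation [6], but it is not the whole plane. Their work raises a natural question. Can one keep adding valid constraints until the model is exact everywhere?

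The known results concern particular relaxations, and they are encouraging. Cifuentes, Agarwal, Parrilo and Thomas [7] proved that, under regularity conditions, tightness persists under small noise. Holmes, Dümbgen and Barfoot [8] found that anisotropic noise destroys tightness in related robotics problems, and that redundant constraints restored it in almost all of their experiments. For three microphones in the plane, Compagnoni, Notari, Antonacci and Sarti described the feasible TDOAs [9] and computed the ML estimate by a case analysis [10].

In this paper we answer the question for the ML problem with a general noise covariance, and for all relaxations whose constraints depend only on the array. With three microphones a small SOCP is exact. With four or more, in any position, no SDP of any size is exact, and the failure persists as the noise tends to zero. For almost every array of at least $2d+2$ microphones it occurs at almost every source position. The negative results use specially correlated noise. They make no claim about white noise, or about programs whose constraints depend on the measurements.

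The proofs start from Scheiderer's link between semi-definite representations and sums of squares [11], in the elementary form used by Fawzi [12]. Fractional powers enter such obstructions in the work of Bodirsky, Kummer and Thom [13]. The examples in [11] use large spaces of polynomials, whereas four microphones supply only three functions. Our main new step is an obstruction at the singular point that a microphone creates in the set of feasible TDOAs, together with a proof that every array of four or more microphones has such a point.

Section II defines the models and treats three microphones. Section III proves the characterization. Section IV contains the stronger results for larger arrays, and Section V gives two examples. The longer proofs are collected in the appendix.

## II. Formulation and convex relaxation models

### A. Maximum Likelihood Problem

Let $a_1,\dots,a_m$ be distinct microphone locations in $\mathbb R^d$, where $d\ge2$ and $m\ge2$, and let $n=m-1$. With unit speed of sound, a source $s$ produces the TDOA vector $\tau(s)\in\mathbb R^n$ given by

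$$\tau_i(s)=\|s-a_i\|-\|s-a_m\|,\qquad i=1,\dots,n.$$

Changing the reference microphone is an invertible linear change of $\tau$ and affects none of our statements. The closure $X$ of $\tau(\mathbb R^d)$ is compact.

We observe $t=\tau(s^*)+\text{noise}$, where the noise is centred Gaussian with known covariance $\Sigma\succ0$. The ML problem is

$$v=\inf_{s\in\mathbb R^d}f(s),\qquad f(s)=(\tau(s)-t)^T\Sigma^{-1}(\tau(s)-t).\tag{1}$$

### B. General Relaxation Model

**Definition 1.** A *model* is a set

$$K=\{(z,Z):\ L(z,Z,y)\succeq0\ \text{ for some } y\}$$

that contains $(\tau(s),\tau(s)\tau(s)^T)$ for every $s$. Here $z\in\mathbb R^n$, $Z$ is a symmetric $n\times n$ matrix, $y$ is any finite vector of auxiliary variables, and $L$ is an affine map into symmetric matrices of any size. The relaxation of (1) is

$$v_K=\inf_{(z,Z)\in K}\ \operatorname{tr}(\Sigma^{-1}Z)-2t^T\Sigma^{-1}z+t^T\Sigma^{-1}t.\tag{2}$$

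Always $v_K\le v$. The model is *tight* at $(t,\Sigma)$ if $v_K=v$, and *exact* if it is tight at every $(t,\Sigma)$.

Linear and second order cone constraints are special cases of $L\succeq0$. Thus we obtain a model from the geometric constraints of [5] by putting $z_i=\beta_i-\beta_m$ and $Z\succeq zz^T$, where the $\beta_i$ are the range variables of [5]. Every level of the moment hierarchy [14] for the geometric constraints is also a model.

The form of (2) is no restriction. Consider any SDP with a feasible set independent of $(t,\Sigma)$, a feasible point $\iota(s)$ for each source, and an affine objective equal to $f(s)$ at $\iota(s)$. Restricting it to the affine hull of $\iota(\mathbb R^d)$ can only tighten it. The costs $f$ span all quadratic polynomials in $\tau$. Hence the entries of $\tau$ and $\tau\tau^T$ extend uniquely to affine functions on this hull, and the program takes the form (2).

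**Definition 2.** Let $\pi_K(s^*,\Sigma)$ be the probability that $K$ is tight when $t\sim N(\tau(s^*),\Sigma)$. The *localizable region* of $K$ is the set of $s^*$ for which $\pi_K(s^*,\Sigma)\to1$ as $\Sigma\to0$ through all positive definite matrices.

This is a statistical counterpart of the region in [5]: the noise tends to zero instead of being zero.

### C. An Exact SOCP Model for Three Microphones

**Theorem 1.** *Let $m=3$. Then $X$ is convex, and $z\in X$ if and only if there are $\theta\in\mathbb R^d$ and $\lambda_1,\lambda_2,\lambda_3\ge0$ with*

$$z_i=(a_3-a_i)^T\theta+\sum_{j=1}^3\lambda_j\tau_i(a_j)\quad(i=1,2),\qquad \|\theta\|+\sum_{j=1}^3\lambda_j\le1.\tag{3}$$

*Hence the model $\{z\in X,\ Z\succeq zz^T\}$ is exact. It amounts to the SOCP that minimizes $\|\Sigma^{-1/2}(z-t)\|$ subject to (3).*

*Proof.* See the appendix. □

In the plane, (3) can also be read off from the description of $\tau(\mathbb R^2)$ in [9]. The source is then recovered from the optimal $z$ by a quadratic equation [5], [9]. There may be two solutions, and the best fit may be a direction at infinity.

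## III. Localizable region

### A. A Representation Theorem

The next theorem is a version of [11, Proposition 3.2] and of the criterion in [12]. The argument is the one credited to Hanselka in [11]. Standard facts on semi-algebraic functions are taken from [15].

**Theorem 2.** *(Representation theorem). For every model $K$ there is a finite-dimensional space $U$ of semi-algebraic functions on $\mathbb R^d$ with the following property. For all $(t,\Sigma)$ and all real $c\le v_K$, the function $f-c$ is a sum of squares of elements of $U$.*

*Proof.* Restrict $L$ to the affine hull of its feasible set, and remove the kernel that it has at a relative interior point. Then $L$ is strictly feasible. By duality, the objective of (2) minus $c$ equals $\operatorname{tr}(BL)+b$ on this hull, for some $B\succeq0$ and $b\ge0$. Choose a semi-algebraic $y(s)$ with $L(\tau(s),\tau(s)\tau(s)^T,y(s))\succeq0$, and let $M(s)$ be the positive semi-definite square root of this matrix. Then $f(s)-c=\|M(s)B^{1/2}\|_F^2+b$. Let $U$ be spanned by $1$ and the entries of $M$. □

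We shall magnify $U$ near a point. For positive weights $\kappa_i$, write $\delta\circ w=(\delta^{\kappa_1}w_1,\delta^{\kappa_2}w_2,\dots)$.

**Lemma 1.** *Let $V$ be a finite-dimensional space of convergent power series in $w$, and let each $F_j$ be a sum of squares of elements of $V$. If $\delta_j\to0$ and $F_j(\delta_j\circ w)\to F(w)$ for every $w$, then $F$ is a sum of squares of polynomials. The same holds on $w_1>0$, with polynomials in $w$ and $1/w_1$, if the elements of $V$ are convergent power series divided by a power of $w_1$.*

*Proof.* See the appendix. □

The second tool is a special case of the Puiseux theorem with parameters [16].

**Lemma 2.** *Let $u(\psi,r)$ be semi-algebraic on $I\times(0,1)$, where $I$ is an open interval. For all but finitely many $\psi_0\in I$ there are positive integers $q,N$ such that $\eta^Nu(\psi_0+x,\eta^q)$ equals a convergent power series for small $|x|$ and small $\eta>0$.*

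*Proof.* See the appendix. □

### B. A Characterization Theorem

Place the reference microphone at the origin, and put

$$\varphi(s)=\tau(0)-\tau(s),\qquad h(\varphi)=\varphi_1+\dots+\varphi_n .$$

The triangle inequality gives $\varphi_i\ge0$, so $\|\varphi\|\le h(\varphi)$. The following lemma says that, near a suitable microphone, $X$ contains a cone whose rays bend outwards.

**Lemma 3.** *Let $m\ge4$. For a suitable choice of the reference microphone there is a semi-algebraic map $S:I\times(0,1)\to\mathbb R^d$ with the following property. For each $\psi_0\in I$ there are a linear form $\ell$ on $\mathbb R^n$ and constants $C,\alpha,\beta,\gamma>0$ such that*

$$\ell(\varphi(s))\ge-C\,h(\varphi(s))^2\qquad\text{for all }s\in\mathbb R^d,\tag{4}$$

*and such that, at $s=S(\psi_0+\sqrt\delta\,x,\ \delta R)$ with $x\in\mathbb R$ and $R>0$,*

$$h(\varphi)/\delta\to\beta R,\qquad \ell(\varphi)/\delta^2\to\alpha Rx^2-\gamma R^2\qquad(\delta\to0).\tag{5}$$

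*Proof.* See the appendix. □

Sums of squares give poor lower bounds on this limiting surface, whichever fractional power of $R$ is allowed.

**Lemma 4.** *Let $\lambda,b_1,b_2>0$, and let $q$ be a positive integer. Suppose that*

$$(Rx^2-\lambda R^2+b_1)^2+(R+b_2)^2-c\tag{6}$$

*is a sum of squares of polynomials in $x$, $R^{1/q}$ and $R^{-1/q}$. Then $c\le b_2^2+b_1/\lambda$.*

*Proof.* Put $p=b_1-\lambda R^2$ and $k=(R+b_2)^2-c$. Each square has the form $(A_jx^2+B_jx+C_j)^2$, with coefficients that are Laurent polynomials in $R^{1/q}$. Comparing powers of $x$ gives

$$\sum A_j^2=R^2,\qquad \sum B_j^2+2\sum A_jC_j=2Rp,\qquad\sum C_j^2=p^2+k.$$

Let $\nu=R^{-1}\sum B_j^2\ge0$. The Cauchy–Schwarz inequality gives $(2p-\nu)^2\le4(p^2+k)$, that is,

$$\nu^2-4p\nu\le4k\qquad(R>0).\tag{7}$$

So $\nu$ is bounded as $R\to0$. For large $R$ we have $p<0$, and (7) gives $\nu\le k/|p|\to1/\lambda$. A Laurent polynomial that is bounded on $(0,\infty)$ is constant. Hence $\nu$ is a constant in $[0,1/\lambda]$. Letting $R\to0$ in (7) gives $b_2^2-c\ge-b_1\nu\ge-b_1/\lambda$. □

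**Theorem 3.** *(Characterization theorem). For every array of $m$ distinct microphones in $\mathbb R^d$, $d\ge2$, the following are equivalent:*

1. *$m\le3$;*
2. *some model is exact;*
3. *some model has localizable region $\mathbb R^d$.*

*If $m\ge4$, there is a microphone $a_j$ such that every model satisfies $\liminf_{\Sigma\to0}\pi_K(a_j,\Sigma)\le3/4$.*

*Proof.* For $m=2$ the set $X$ is an interval, and for $m=3$ Theorem 1 applies. So 1 implies 2, and 2 clearly implies 3. It remains to prove the last assertion.

Take $S$ from Lemma 3, let $s^*=0$, and take $U$ from Theorem 2. Choose $\psi_0$ so that Lemma 2 applies to a basis of $U\circ S$, with a common $q$. Scale $\ell$ so that $\gamma=\beta^2$. By (5), $\ell$ and $h$ are linearly independent. Complete them to a basis by linear forms $k_3,\dots,k_n$.

Fix $\lambda>0$, and let $A_\delta$ be the matrix with rows

$$\lambda\ell/\delta^2,\qquad h/\delta,\qquad k_3/\sqrt\delta,\ \dots,\ k_n/\sqrt\delta .$$

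Then $\Sigma_\delta=(A_\delta^TA_\delta)^{-1}\to0$. Write $t=\tau(0)-A_\delta^{-1}g$ with $g$ standard normal, so that $f(s)=\|A_\delta\varphi(s)-g\|^2$.

Fix $g=(-b_1,-b_2,g')$ with $b_1,b_2>0$. Suppose that $K$ is tight along a sequence $\delta\to0$. Since $0\le v\le\|g\|^2$, we may assume that $v\to\|g'\|^2+c$. Each $f-v$ is a sum of squares from $U$. Apply Lemma 1 to $U\circ S$ in the variables $(\eta,x)$, with weights $(1/q,1/2)$. By (5), after $x$ and $R$ are multiplied by positive constants, the limit is (6). Lemma 4 gives

$$c\le b_2^2+b_1/\lambda.\tag{8}$$

Next take sources with $f(s)=v+o(1)$. For these, $H=h(\varphi)/\delta\ge0$ is bounded. Thus $\varphi=O(\delta)$, and the last $n-2$ entries of $A_\delta\varphi$ tend to zero. By (4), the first entry is at least $-\lambda CH^2$. If $\lambda CH^2\le b_1/2$, the first term of $f$ is at least $b_1^2/4$. Otherwise $H\ge\sqrt{b_1/(2\lambda C)}$. Therefore

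$$c\ge b_2^2+\min\Big\{b_1^2/4,\ b_2\sqrt{2b_1/(\lambda C)}\Big\}.\tag{9}$$

Let $\Gamma_\lambda$ be the set of $g$ with $b_1,b_2>0$ for which (8) and (9) are incompatible. For each $g\in\Gamma_\lambda$ the model fails to be tight for all small $\delta$. By Fatou's lemma, $\limsup_{\delta\to0}\pi_K(0,\Sigma_\delta)\le1-\mathbb P(\Gamma_\lambda)$. As $\lambda\to\infty$, the sets $\Gamma_\lambda$ increase to $\{b_1>0,\ b_2>0\}$, which has probability $1/4$. □

**Remark 1.** For fixed $\Sigma$, the probability $\pi_K(s^*,\Sigma)$ is continuous in $s^*$. So the failure also affects a ball of sources around the microphone, with radius depending on $\Sigma$.

**Remark 2.** A gap in value forces wrong solutions. Suppose that $K$ includes the constraint $Z\succeq zz^T$, and fix $\Sigma$. Both $v$ and $v_K$ equal $t^T\Sigma^{-1}t$ plus a finite concave function of $t$. Where they are differentiable, their gradients are $2\Sigma^{-1}(t-z)$, with $z$ optimal for the respective problem. If (2) returned an ML fit $z\in X$ for almost every $t$, then $v-v_K$ would be constant. It vanishes at $t=\tau(s)$, so it would vanish everywhere. Thus one gap implies that (2) misses the ML fit on a set of measurements of positive measure.

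## IV. Larger arrays

With more microphones the obstruction spreads to almost every source position, and its probability tends to one. "Almost every" refers to Lebesgue measure, and exceptional sets of sources may depend on the model.

**Theorem 4.** *Let $d\ge2$ and $m\ge2d+2$. For almost every array there are covariances $\Sigma_\delta(s^*)\to0$, defined for almost every $s^*$, such that every model $K$ satisfies*

$$\pi_K(s^*,\Sigma_\delta(s^*))\to0\qquad\text{for almost every }s^*.$$

*In particular, every localizable region has measure zero. Moreover, for every model and every $\varepsilon>0$ there is $(t,\Sigma)$ with $v>0$ and $v_K\le\varepsilon v$.*

*Proof.* See the appendix. □

Let $\sigma_{\max}$ and $\sigma_{\min}$ be the square roots of the extreme eigenvalues of $\Sigma$. The next theorem shows how much anisotropy a model can tolerate. Part (a) is a quantitative variant of the stability argument in [7]. It covers vanishing noise of bounded condition number.

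**Theorem 5.** *(a) For every array there is a model $K$ such that, for almost every $s^*$, $\pi_K(s^*,\Sigma)\to1$ as $\sigma_{\max}^2/\sigma_{\min}\to0$.*

*(b) Let $d=3$ and $m\ge10$. For almost every array and almost every $s^*$ there are covariances $\Sigma_\delta(s^*)\to0$ along which $\sigma_{\max}^2/\sigma_{\min}$ stays bounded, such that every model satisfies $\limsup_{\delta\to0}\pi_K(s^*,\Sigma_\delta(s^*))<1$ for almost every $s^*$.*

*Proof.* See the appendix. □

One might hope to escape these results by designing a separate model for each covariance. For large arrays this also fails.

**Theorem 6.** *Let $d\in\{2,3\}$ and $m\ge21$. For almost every array there is a nonempty open cone of covariances such that, for each single $\Sigma$ in the cone, no model is tight for all $t$.*

*Proof.* See the appendix. □

## V. Examples and applications

Consider the array $\{(-1,0),(0,-1),(1,0)\}$ used in [5]. By Theorem 1, $X$ consists of the vectors

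$$z=\begin{pmatrix}2\theta_1\\ \theta_1+\theta_2\end{pmatrix}+\lambda_1\begin{pmatrix}-2\\ \sqrt2-2\end{pmatrix}+\lambda_2\begin{pmatrix}0\\ -\sqrt2\end{pmatrix}+\lambda_3\begin{pmatrix}2\\ \sqrt2\end{pmatrix}$$

with $\lambda_j\ge0$ and $\|\theta\|+\lambda_1+\lambda_2+\lambda_3\le1$. Minimizing a weighted norm over these five variables gives the ML fit for every measurement and every covariance.

Now add a microphone at $(0,1)$ and take it as the reference. The direction $\theta=(0,-1)$ has $G(\theta)=1+\sqrt2>0$ in the notation of (11) below, and the corresponding form is

$$\ell=(2+\sqrt2)(\varphi_1+\varphi_3)-(3+2\sqrt2)\varphi_2 .$$

Every model for this square array fails when a suitable form close to $\ell$ is measured with standard deviation of order $\delta^2$ and $h$ with standard deviation of order $\delta$, as in the proof of Theorem 3. In particular, no fixed level of the moment hierarchy is exact.

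## VI. Conclusion

We have characterized the arrays for which ML localization with a general covariance has an exact relaxation with fixed semi-definite constraints. They are the arrays with at most three microphones, and for these a small SOCP suffices. For larger arrays, redundant constraints can enlarge the set of tight instances, but no finite collection of them covers all instances. An exact method must therefore leave this class, for example by letting the constraints depend on the measurements. We have not determined the least numbers of microphones in Theorems 4–6, nor which arrays admit a model that is tight for all measurements under white noise.

## Appendix

### Proof of Theorem 1

Let $\mathcal C$ be the set (3). Both $X$ and $\mathcal C$ depend continuously on the array in the Hausdorff metric, so we may assume that the microphones are not collinear.

Compactify $\mathbb R^d$ to a ball $\mathcal B$ by adding a point at infinity for each unit vector $\theta$. The map $\tau$ extends continuously by $\tau_i=(a_3-a_i)^T\theta$, and $X=\tau(\mathcal B)$. The set $\mathcal C$ is the convex hull of the images of the microphones and of the points at infinity.

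Write $r_i=\|s-a_i\|$. Up to relabelling and a positive factor, a nonzero linear function of $\tau$ has one of three forms, where $0<\lambda<1$.

* $F=r_1-\lambda r_2-(1-\lambda)r_3$. With $\bar a=\lambda a_2+(1-\lambda)a_3$ we have $F\le r_1-\|s-\bar a\|\le\|a_1-\bar a\|$. Equality at a finite $s$ would put $s$ on both lines $a_2a_3$ and $a_1\bar a$. Then $s=\bar a$, where the first inequality is strict. At infinity $F=(\bar a-a_1)^T\theta$. So there is one maximizer, and it is at infinity.
* $F=\lambda r_1+(1-\lambda)r_2-r_3$. By the triangle inequality and non-collinearity, the only maximizer in $\mathcal B$ is $a_3$.
* $F=r_1-r_2$. The maximizers form a closed ray starting at $a_2$.

In each case some maximizer is a microphone or a point at infinity, so $\operatorname{conv}X=\mathcal C$. In each case the maximizers also form a connected set. Its image is a connected subset of a supporting line of $\mathcal C$, and so it is the whole face on that line. Hence $\partial\mathcal C\subset X$.

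Each level set of $\tau_1$ in $\mathcal B$ is the closure of a hyperboloid sheet, a hyperplane or a ray, and is connected. So each line $z_1=\text{const}$ that meets $\mathcal C$ meets $X$ in an interval. This interval contains both endpoints of the section of $\mathcal C$. Therefore $X=\mathcal C$.

Finally, $Z\succeq zz^T$ makes the objective of (2) at least $(z-t)^T\Sigma^{-1}(z-t)$, which is at least $v$ for $z\in X$. □

### Proof of Lemma 1

Choose a basis $v_1,\dots,v_N$ of $V$ adapted to the filtration by weighted order. Its lowest weighted homogeneous parts $p_i$, of degrees $e_i$, are then linearly independent. The vector $v^\delta(w)=(\delta^{-e_i}v_i(\delta\circ w))_i$ tends to $p(w)=(p_i(w))_i$.

Write $F_j(\delta_j\circ w)=v^{\delta_j}(w)^TM_jv^{\delta_j}(w)$ with $M_j\succeq0$. Choose $N$ points at which the vectors $p(w)$ form a basis, and let $V_j$ have the corresponding columns $v^{\delta_j}(w)$. Then $\operatorname{tr}(V_j^TM_jV_j)$ converges, and $V_j$ tends to an invertible matrix. So the $M_j$ are bounded. A limit point $M\succeq0$ gives $F=p^TMp$. □

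### Proof of Lemma 2

The function $u$ satisfies $P(\psi,r,u)=0$ for a squarefree polynomial $P$. Write the resultant of $P$ and $\partial P/\partial u$ as $r^kD(\psi,r)$ with $D(\psi,0)\not\equiv0$. The discontinuities of $u$ form a semi-algebraic set of dimension at most one, whose closure meets $r=0$ in finitely many points. Take $\psi_0$ away from these points and from the zeros of $D(\psi,0)$.

Consider a small complex bidisc about $(\psi_0,0)$ with $r=0$ removed. Over it the roots of $P$ form a finite unramified covering. The fundamental group is cyclic, so the roots become single-valued after a substitution $r=\eta^q$. The leading coefficient of $P$ divides the resultant, so here it is a power of $r$ times a unit. Thus each root is bounded after multiplication by some $\eta^N$, and it then extends holomorphically across $\eta=0$. By continuity, $u$ equals one of these roots on a small real box with $\eta>0$. □

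### Proof of Lemma 3

Put $\rho=\|s\|$, $\rho_i=\|a_i\|$ and $u_i=-a_i/\rho_i$. Squaring $\|s-a_i\|=\rho+\rho_i-\varphi_i$ gives

$$2(\rho+\rho_i)\varphi_i=2\rho_i(\rho-u_i^Ts)+\varphi_i^2.\tag{10}$$

Since $0\le\varphi_i\le\rho+\rho_i$, it follows that

$$\frac{\rho_i(\rho-u_i^Ts)}{\rho+\rho_i}\le\varphi_i\le2(\rho-u_i^Ts).$$

*Case 1: the array is not collinear.* Choose four microphones that are not on a line. If three of them are collinear, take the fourth as the reference; otherwise take any of them. After relabelling, $u_1,u_2,u_3$ are distinct. They are affinely independent, and their plane cuts the unit sphere in a circle. For $\theta$ on this circle write $\theta=\sum_{i=1}^3c_iu_i$ with $\sum c_i=1$, and set

$$G(\theta)=\sum_{i=1}^3c_i\,\frac{1-(u_i^T\theta)^2}{\rho_i}.\tag{11}$$

We first show that $G$ is positive somewhere. For $\{i,j,l\}=\{1,2,3\}$ put $k_i=u_j^Tu_l$ and $e_i=1-k_i>0$. Let $w_1+w_2+w_3=0$ with all $w_i\ne0$, and put $T=\sum e_i/w_i$. Then

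$$\Big\|\sum_i\frac{e_i}{w_i}u_i\Big\|^2=T^2-2e_1e_2e_3\frac{w_1+w_2+w_3}{w_1w_2w_3}=T^2 .$$

Affine independence gives $T\ne0$. So $c_i=e_i/(Tw_i)$ defines a point $\theta$ of the circle. At this point

$$1-u_i^T\theta=c_je_l+c_le_j=\frac{\kappa w_i^2}{e_i},\qquad\kappa=-\frac{e_1e_2e_3}{Tw_1w_2w_3}.$$

The left side is nonnegative and $\kappa\neq0$, so $\kappa>0$. Also $1+u_i^T\theta=\sum_jc_j(1+u_i^Tu_j)$. Hence

$$G(\theta)=\frac{\kappa}{T^2}\,E(w),\qquad E(w)=\sum_{i,j=1}^3M_{ij}\frac{w_i}{w_j},\qquad M_{ij}=\frac{e_j(1+u_i^Tu_j)}{\rho_i}.$$

Suppose that $M_{ij}\ne M_{lj}$ for some distinct $i,j,l$. With $w_i=1$ and $w_j\to0$ we get $E=(M_{ij}-M_{lj})/w_j+O(1)$, so $E$ takes positive values.

Otherwise $\mu=(1+u_i^Tu_j)/(\rho_i\rho_j)$ is the same for all three pairs. It is positive, because three unit vectors cannot be pairwise opposite. Now $E$ is the constant $\sum_je_j(2/\rho_j-\mu\rho_j)$, and

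$$\begin{aligned}\mu\rho_1\rho_2\rho_3E&=\sum_j(1-k_j)\big[2(1+k_j)-(1+k_i)(1+k_l)\big]\\&=2\big(1+2k_1k_2k_3-k_1^2-k_2^2-k_3^2\big)+e_1e_2e_3 .\end{aligned}$$

The bracket in the last line is the Gram determinant of $u_1,u_2,u_3$. So $E>0$ in this case too.

Let $\theta(\psi)$, $\psi\in I$, be a regular rational parametrization of an arc on which $G>0$, and put $S(\psi,r)=r\theta(\psi)$. Given $\psi_0$, let $c_i$ be the coordinates of $\theta_0=\theta(\psi_0)$, and put $\ell=\sum_{i\le3}c_i\varphi_i$. By (10),

$$\ell=(\rho-\theta_0^Ts)-\sum_{i\le3}c_i\frac{\varphi_i(2\rho-\varphi_i)}{2\rho_i}.\tag{12}$$

Thus $\ell\ge-C_1\rho^2$, and $\ell$ is bounded. Moreover $\sum_{i\le3}(\rho-u_i^Ts)\ge\rho\,(3-\|u_1+u_2+u_3\|)$, so $h\ge C_2\min\{\rho,1\}$ with $C_2>0$. This proves (4).

At $s=r\theta$ we have $\varphi_i=r(1-u_i^T\theta)+O(r^2)$ and $\rho-\theta_0^Ts=r\|\theta-\theta_0\|^2/2$. So (12) gives (5) with

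$$\alpha=\|\theta'(\psi_0)\|^2/2,\qquad\beta=\sum_{i\le n}(1-u_i^T\theta_0),\qquad\gamma=G(\theta_0)/2 .$$

*Case 2: the array is collinear.* Take an end microphone as the reference. Then all $u_i$ equal one vector $u$, and the $\rho_i$ are distinct. Choose a unit vector $u^\perp$ orthogonal to $u$, let $I=(1,2)$, and put

$$S(\psi,r)=(\psi-r)u+\sqrt{2\psi r-r^2}\;u^\perp .$$

At this point $\rho=\psi$ and $\rho-u^Ts=r$. By partial fractions choose $c_1,c_2,c_3$ with

$$J(\rho):=\sum_{i\le3}\frac{c_i\rho_i}{\rho+\rho_i}=\frac{(\rho-\psi_0)^2}{\prod_{i\le3}(\rho+\rho_i)} .$$

For $\ell=\sum_{i\le3}c_i\varphi_i$, equation (10) gives

$$\ell=(\rho-u^Ts)J(\rho)+\sum_{i\le3}\frac{c_i\varphi_i^2}{2(\rho+\rho_i)} .$$

The first term is nonnegative, so (4) holds. On $S$ we have $\varphi_i=r\rho_i/(\psi+\rho_i)+O(r^2)$. This gives (5) with $\alpha=J''(\psi_0)/2>0$, with $\beta=\sum_{i\le n}\rho_i/(\psi_0+\rho_i)$, and with

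$$-2\gamma=\sum_{i\le3}\frac{c_i\rho_i^2}{(\psi_0+\rho_i)^3}=-J'(\psi_0)-\tfrac12\psi_0J''(\psi_0)=-\psi_0\alpha<0.\qquad\square$$

### Lemmas for Section IV

Fix $s^*$ and write $e(w)=\tau(s^*+w)-\tau(s^*)$. By Fubini's theorem, a statement that holds for almost every tuple $p_i=s^*-a_i$ holds for almost every array and almost every $s^*$.

**Lemma 5.** *The following hold for almost every $(p_1,\dots,p_m)$.*

*(a) If $m\ge d+2$, there is a linear map $\Lambda$ such that $w=\Lambda e(w)+O(\|e(w)\|^2)$ for all $w\in\mathbb R^d$ with $e(w)$ sufficiently small.*

*(b) Let $m\ge2d+2$. Write $w=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and give $x$ weight 2 and each $y_j$ weight 3. There are a linear form $\ell$ and a quadratic form $Q\ne0$ with $\ell(e(w))=Q(y)-x^3+(\text{terms of weight}>6)$.*

*(c) Let $N\ge1$ and $m\ge\binom{N+d}{d}$, where either $d=2$, or $d=3$ and $N\le3$. The linear forms on $\mathbb R^n$ have a basis consisting of forms $\ell_\alpha$, $1\le|\alpha|\le N$, with $\ell_\alpha(e(w))=w^\alpha+O(\|w\|^{N+1})$, and of forms that are $O(\|w\|^{N+1})$ on $e(w)$.*

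*Proof.* We use the following fact. For $k$ linearly independent analytic functions on the connected set $\mathbb R^d\setminus\{0\}$, the evaluation matrix at $k$ points is almost always invertible. Indeed, its determinant is a nonzero analytic function.

(a) Put $a_m=0$. Every source satisfies the equations

$$2a_i^Ts+2\tau_i(s)\|s\|=\|a_i\|^2-\tau_i(s)^2,\qquad i\le n,$$

which are linear in $(s,\|s\|)$. The constant $1$, the coordinates of $p$ and the norm $\|p\|$ are independent functions. So this system almost always has rank $d+1$ at $\tau(s^*)$. Hence there is an analytic $\Psi$ such that $s=\Psi(\tau(s))$ whenever $\tau(s)$ is near $\tau(s^*)$. Take $\Lambda=D\Psi(\tau(s^*))$.

For the other parts, note that the linear forms in $e(w)$ are the sums $\sum c_i(\|p_i+w\|-\|p_i\|)$ with $\sum c_i=0$. The coefficient of $w^\alpha$ is $\sum c_iT_\alpha(p_i)$, where $T_\alpha=\partial^\alpha\|p\|/\alpha!$ is homogeneous of degree $1-|\alpha|$. The functions $1$ and $T_\alpha$ with $|\alpha|=1$ are independent.

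Suppose that $P(\partial)\|p\|=0$ away from the origin, for a homogeneous polynomial $P$. Then this distribution is supported at the origin, and taking Fourier transforms shows that $P(\omega)\|\omega\|^{-d-1}$ is a polynomial. This forces $P=0$ if $d$ is even or if $\deg P\le d$. So $1$ and the $T_\alpha$ with $1\le|\alpha|\le N$ are independent if $d=2$, and also if $N\le3$ and $d\ge2$. Part (c) follows.

(b) Use only $2d+2$ microphones. Prescribe $\sum c_i=0$, zero coefficients for $x,y_j,x^2,xy_j$, and the coefficient $-1$ for $x^3$. This square system is almost always invertible. So is the system with $y_1^2$ in place of $x^3$. Since $c\ne0$, the coefficient of $y_1^2$ cannot vanish. □

**Lemma 6.** *Let the functions in $U$ be analytic near $s^*$. Let $A_\delta$ be invertible matrices such that $A_\delta e(\delta\circ w)$ tends locally uniformly to a polynomial map $\Phi(w)$. Assume that $w_\delta$ is bounded whenever $A_\delta e(\delta\circ w_\delta)$ is bounded along a sequence $\delta\to0$. Put $\Sigma_\delta=(A_\delta^TA_\delta)^{-1}$ and $t=\tau(s^*)+A_\delta^{-1}g$.*

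*Then $v\to\min_w\|\Phi(w)-g\|^2$, and this minimum is attained. If $v_K\ge c_\delta\to c$ along a sequence $\delta\to0$, then $\|\Phi-g\|^2-c$ is a sum of squares of polynomials.*

*Proof.* We have $f(s^*+\delta\circ w)=\|A_\delta e(\delta\circ w)-g\|^2$. So $\limsup v\le\|\Phi(w)-g\|^2$ for every $w$. Near-minimizers $w_\delta$ are bounded, and their limit points give the opposite inequality and attainment. The last claim follows from Theorem 2 and Lemma 1. □

Semi-algebraic functions are analytic off a set of lower dimension. So the first hypothesis of Lemma 6 holds for almost every $s^*$. The next lemma is the classical degree argument for sums of squares on a cubic with real points at infinity.

**Lemma 7.** *Let $H=Q(y)-x^3$ with $Q\ne0$ a quadratic form, and let $w=(x,y)$. If $(H-g_0)^2+\|w-g'\|^2-c$ is a sum of squares of polynomials, then $c\le0$.*

*Proof.* Reducing the squared polynomials modulo $H-g_0$ gives

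$$\sum P_j^2=\|w-g'\|^2-c+(H-g_0)T,$$

where $T$ is a polynomial and each $P_j$ has degree at most two in $x$. Use the weights of Lemma 5(b). Suppose that the largest weighted degree $k$ of the $P_j$ exceeds 3, and let $\bar P_j$ be their parts of degree $k$. Then $H$ divides $\sum\bar P_j^2$, so each $\bar P_j$ vanishes on the real zeros of $H$.

Since $Q$ is not a cube, $H$ is irreducible over $\mathbb R(y)$. A nonzero $\bar P_j$ is therefore coprime to $H$, and some polynomial combination of the two is a nonzero polynomial in $y$ alone. But $H$ has a real zero above every $y$, so this polynomial vanishes identically, a contradiction.

Hence $k\le3$, and all $P_j$ are affine. Comparing ordinary degrees gives $T=0$. Evaluating at $w=g'$ gives $c\le0$. □

### Proof of Theorem 4

Take $\Lambda=(\Lambda_x,\Lambda_y)$ and $\ell$ from Lemma 5. Then $\Lambda e(w)=w+O(\|w\|^2)$. Complete $\ell$ by forms $k_j$ to a basis of the forms that vanish on the range of $D\tau(s^*)$. Let $A_\delta$ have the rows

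$$\ell/\delta^6,\qquad\Lambda_x/\delta^2,\qquad\Lambda_y/\delta^3,\qquad k_j/\delta^2 .$$

This matrix is invertible and independent of $K$, and $\Sigma_\delta\to0$. With $\delta\circ w=(\delta^2x,\delta^3y)$ we have $A_\delta e(\delta\circ w)\to\Phi(w)=(H(w),w,0)$ locally uniformly.

If $A_\delta e$ is bounded, then $e=O(\delta^2)$, and Lemma 5(a) gives $s-s^*=\Lambda e+O(\delta^4)$. Its $x$ component is $O(\delta^2)$ and its $y$ component is $O(\delta^3)$. So Lemma 6 applies for almost every $s^*$.

Write $g=(g_0,g',g'')$. Lemmas 6 and 7 give $\limsup v_K\le\|g''\|^2$. On the other hand $\lim v>\|g''\|^2$ unless $g_0=H(g')$, which has probability zero. By dominated convergence, $\pi_K(s^*,\Sigma_\delta)\to0$. Taking $g''=0$ and $g_0\ne H(g')$ gives $\limsup v_K\le0<\lim v$, which proves the last claim. □

### Proof of Theorem 5

(a) Let $Y$ be the real Zariski closure of $X$, and let $h_j$ be generators of its ideal, of degree at most $D$. Choose $B$ with $|\zeta^\alpha|\le B$ for all $\zeta\in X$ and $|\alpha|\le D$. Let $N$ be the number of these $\alpha$. Consider the linear functionals $\mathcal E$ on polynomials of degree at most $D+2$ such that

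$$\mathcal E(1)=1,\quad\mathcal E(h_j)=0,\quad\mathcal E(l^2)\ge0,\quad\mathcal E\big((B\pm\zeta^\alpha)l^2\big)\ge0\quad\text{for all affine }l.$$

The pairs $(\mathcal E(\zeta),\mathcal E(\zeta\zeta^T))$ form a model $K$.

The map $\tau$ is analytic on the connected complement of the microphones, so $Y$ is irreducible. For almost every $s^*$, the point $\tau(s^*)$ is nonsingular on $Y$ and $D\tau(s^*)$ has rank $\dim Y$. Near such a point $X$ coincides with $Y$, and the $\nabla h_j$ span its normal spaces.

Write $t=\tau(s^*)+\Sigma^{1/2}g$. It suffices to prove tightness for $g$ in any fixed ball once $\sigma_{\max}^2/\sigma_{\min}$ is small. Note that $\sigma_{\max}$ is then small too. Let $z\in X$ be an ML fit, so that $\|\Sigma^{-1/2}(z-t)\|\le\|g\|$. Then $\|z-\tau(s^*)\|\le2\sigma_{\max}\|g\|$, and

$$2\Sigma^{-1}(z-t)=\sum\lambda_j\nabla h_j(z)\qquad\text{with }\lambda_j=O(1/\sigma_{\min}).$$

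Taylor expansion of the $h_j$ at $z$ gives the polynomial identity

$$(\zeta-t)^T\Sigma^{-1}(\zeta-t)-v-\sum\lambda_jh_j(\zeta)=(\zeta-z)^T\Big(\Sigma^{-1}-\sum_{|\alpha|\le D}M_\alpha\zeta^\alpha\Big)(\zeta-z),$$

where the $M_\alpha$ are symmetric and $\|M_\alpha\|\le\mu=O(1/\sigma_{\min})$. The matrix on the right equals

$$(\Sigma^{-1}-NB\mu I)+\tfrac12\sum_\alpha\big[(B+\zeta^\alpha)(\mu I-M_\alpha)+(B-\zeta^\alpha)(\mu I+M_\alpha)\big].$$

The matrices $\mu I\pm M_\alpha$ are positive semi-definite, and so is $\Sigma^{-1}-NB\mu I$ when $\sigma_{\max}^2/\sigma_{\min}$ is small. Applying $\mathcal E$ gives $v_K\ge v$.

(b) We use the polynomials of Motzkin and of Choi and Lam [17],

$$1-3w_1^2w_2^2+w_1^4w_2^2+w_1^2w_2^4,\qquad 1-4w_1w_2w_3+w_1^2w_2^2+w_2^2w_3^2+w_3^2w_1^2 .$$

Both are nonnegative, and neither is a sum of squares. Let $2k$ be the degree, so that $k=3$ for $d=2$ and $k=2$ for $d=3$. Sums of squares of degree at most $2k$ form a closed cone. Adding a small positive multiple of $1+\sum_{|\alpha|=k}w^{2\alpha}$ therefore gives a polynomial

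$$p=p^-+P,\qquad\deg p^-<2k,\qquad P=\sum_{|\alpha|=k}P_\alpha w^{2\alpha},\quad P_\alpha>0,\tag{13}$$

which is not a sum of squares and is at least a positive multiple of $1+\|w\|^{2k}$.

Let $d=3$. In variables $Y_\alpha$, $1\le|\alpha|\le2$, put

$$q(Y)=p(0)-4Y_{100}Y_{011}+\sum_{|\alpha|=2}P_\alpha Y_\alpha^2+M\sum_{|\beta|=1}(Y_\beta^2-Y_{2\beta}).$$

Substituting $Y_\alpha=w^\alpha$ gives $p$. For large $M$ the quadratic part of $q$ is positive definite, so $q=\|BY-g^\circ\|^2-c^\circ$ with $B$ invertible.

Use Lemma 5(c) with $N=2$. Let $A_\delta$ consist of the rows $B(\delta^{-|\alpha|}\ell_\alpha)_\alpha$ and of the remaining basis forms divided by $\delta$. Then $\sigma_{\max}$ has order $\delta$ and $\sigma_{\min}$ has order $\delta^2$. By Lemma 5(a), Lemma 6 applies with all weights equal to one and $\Phi=(B(w^\alpha)_\alpha,0)$.

At $g=(g^\circ,0)$ the polynomial $\|\Phi-g\|^2-\min\|\Phi-g\|^2$ equals $p-\min p$, which is not a sum of squares. By continuity it is not a sum of squares for any $g$ in a small ball. For these $g$ the model fails to be tight for all small $\delta$. Fatou's lemma completes the proof. □

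### Proof of Theorem 6

Take $k$ and $p$ from (13). Choose $c>0$ and an open neighbourhood $\mathcal N$ of $P$ among the forms of degree $2k$ such that, for every $P'\in\mathcal N$, the polynomial $p^-+P'$ is at least $c(1+\|w\|^{2k})$ and is not a sum of squares. Since $m\ge21$, Lemma 5(a) and Lemma 5(c) with $N=2k-1$ hold at some $s^*$.

*Step 1: a cost with a flat global minimum.* In variables $Y_\alpha$, $1\le|\alpha|\le k$, put

$$q_0(Y)=\sum_{|\alpha|=k}P_\alpha Y_\alpha^2+\sum_{1<|\alpha|<k}\big(Y_\alpha^2-Y_{\beta(\alpha)}Y_{2\alpha-\beta(\alpha)}\big)+M\sum_{|\beta|=1}(Y_\beta^2-Y_{2\beta}),$$

where $\beta(\alpha)\le\alpha$ is a multi-index of length one. The middle sum occurs only for $k=3$. Substituting $Y_\alpha=w^\alpha$ gives $P$, and the quadratic part of $q_0$ is positive definite for large $M$.

Let $k_j$ be the basis forms other than the $\ell_\alpha$ with $|\alpha|\le k$, and put

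$$f_0=q_0\big((\delta^{-|\alpha|}\ell_\alpha(e))_\alpha\big)+\delta^{-2}\sum k_j(e)^2 .$$

This is a quadratic polynomial in $e$ whose quadratic part $W_0$ is positive definite. On bounded sets of $w$,

$$f_0(s^*+\delta w)=P(w)+O(\delta\|w\|^{2k}).$$

If $f_0\le1$, then $e=O(\delta)$, and $w$ is bounded by Lemma 5(a). So we can fix a small $\delta$ such that $f_0(s^*+\delta w)\ge\min\{1,P(w)/2\}$ for all $w$, and such that the Taylor series of this function begins with a form in $\mathcal N$.

*Step 2: perturbation.* For $(W,\xi,\varepsilon)$ near $(W_0,s^*,0)$ put

$$F=f_0+e^T(W-W_0)e+b_0+\sum_{1\le|\alpha|<2k}b_\alpha\ell_\alpha(e).$$

Choose the coefficients $b$ so that the Taylor polynomial of degree $2k-1$ of $w\mapsto F(\xi+\delta w)$ is $\varepsilon^{2k}p^-(w/\varepsilon)$. This linear system is invertible at $\xi=s^*$, hence nearby. Its solution is continuous in the parameters and vanishes at $(W_0,s^*,0)$. Thus, for $\varepsilon>0$,

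$$F(\xi+\delta w)=\varepsilon^{2k}(p^-+P')(w/\varepsilon)+O(\|w\|^{2k+1}).\tag{14}$$

Here $P'\in\mathcal N$ is continuous in the parameters up to $\varepsilon=0$, and the remainder is uniform in them.

The first term of (14) is at least $c\|w\|^{2k}$. So $F\ge0$ for $\|w\|\le r_0$, with $r_0>0$ independent of the parameters. For $\|w\|\ge r_0$ and $\|\xi-s^*\|\le\delta r_0/2$, Step 1 bounds $f_0$ below by a positive constant. Also $F-f_0$ is uniformly small, because $e$ is bounded. Hence $F\ge0$ on $\mathbb R^d$ for all parameters in a product neighbourhood of $(W_0,s^*,0)$ with $\varepsilon>0$.

*Step 3: contradiction.* Fix $W\succ0$ in this neighbourhood and let $\Sigma=W^{-1}$. Each $F$ is the ML cost for some $t$, minus a constant that is at most $v$. Suppose that a model is tight for all $t$ at this $\Sigma$. By Theorem 2, each $F$ is a sum of squares from $U$.

Choose $\xi$ in the neighbourhood so that $U$ is analytic near $\xi$. By (14), as $\varepsilon\to0$ the function $\varepsilon^{-2k}F(\xi+\delta\varepsilon w)$ tends to $p^-+P'$ for some $P'\in\mathcal N$. By Lemma 1 this limit is a sum of squares, contrary to the choice of $\mathcal N$.

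Tightness is unchanged when $\Sigma$ is multiplied by a positive number, so these covariances generate the required open cone. □
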